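# On the Complexity of Optimal Teaching for Halfspaces and Their Intersections

Claude

*Autonomous unpublished manuscript*

Keywords: computational learning theory, teaching dimension, specification number, halfspaces

## 1 Introduction

In the teaching model of Goldman and Kearns [5] and Shinohara and Miyano [13], a teacher must present labeled examples which rule out every concept in a known class except the target. The least number of examples which does this is the *specification number* of the target. Computing it is NP-hard when the class is supplied as an explicit table [5, 13]; see [8] for a recent hardness result of this kind for a related parameter. Goldman and Kearns asked whether the problem stays hard for a fixed, natural class.

Servedio [12] showed that it does. His Theorem 6 states that computing the specification number of an intersection of two halfspaces over $\{0,1\}^n$ is NP-hard. The reduction separates the value $2^n$ from values at most $2^n-1$, and it does not determine the complexity of the problem. Servedio ended with two questions. One, also considered by Anthony, Brightwell and Shawe-Taylor [2], is whether the problem is NP-hard for a single halfspace. The other is whether teaching sequences can be hard to construct in a natural class of polynomial teaching dimension.

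Later work has studied the structure of specification numbers of halfspaces [1, 7] and their size for threshold circuits [3]. Anthony [1] leaves open whether the optimal teaching sequence of a halfspace can be computed from its weights in output-polynomial time. To our knowledge, Servedio's theorem has remained the strongest hardness result for two halfspaces, and the question for one halfspace has remained open.

In this paper we determine the complexity of the problem for every fixed number of halfspaces. We show that

- For intersections of two halfspaces, or of any fixed number $k\ge2$, the problem is NEXP-complete. It therefore lies outside NP, with no unproved assumption.
- For a single halfspace the problem is $\mathrm{PP}^{\mathrm{NP}}$-complete, and in particular NP-hard.
- For every fixed $k\ge1$, it is NP-hard to distinguish specification number at most $n^3$ from specification number $2^{\Omega(n)}$.
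- Unless P = NP, no polynomial-time algorithm constructs teaching sequences for halfspaces, even for those with specification number at most $n^3+2$.

The first result is our main theorem. All four follow from a construction in Section 2, which shows that $n^3$ examples can force the weights of every consistent concept to satisfy a prescribed system of linear inequalities. With two halfspaces the system may also contain disjunctions. Section 3 treats intersections, and Section 4 treats single halfspaces.

### 1.1 Definitions

Let $C$ be a class of Boolean functions on a finite set. A *teaching sequence* for $f\in C$ is a sequence of labeled examples with which $f$ is the only consistent member of $C$. We write $\sigma(f;C)$ for the least length of such a sequence. The *teaching dimension* of $C$ is $TD(C)=\max_{f\in C}\sigma(f;C)$.

We write $[p]=\{1,\dots,p\}$, use $\mathbf 1[\cdot]$ for the truth value of a statement, and write $\operatorname{dist}$ for Hamming distance. A *halfspace* is a function $\mathbf 1[w\cdot x\ge\theta]$ with real weights $w$ and real threshold $\theta$. Let $H^k_n$ be the class of intersections of $k$ halfspaces over $\{0,1\}^n$. For each fixed $k$ we study the following problem.

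**SPECIFICATION NUMBER FOR $k$ HALFSPACES ($\mathrm{SN}_k$)**

**Instance:** Halfspaces $h_1,\dots,h_k$ over $\{0,1\}^n$ with integer weights and thresholds, and an integer $K$, all in binary.

**Question:** Is $\sigma(h_1\cap\dots\cap h_k;H^k_n)\le K$?

Since $K$ can be replaced by $\min(K,2^n)$, the problem $\mathrm{SN}_2$ is the problem SNIH of [12]. Completeness always refers to polynomial-time many-one reductions. Implied constants may depend on $k$.

## 2 Teaching Constraints on the Weights

### 2.1 Embedding one class in another

Let $C$ be a class over $\{0,1\}^m$. Suppose that $\iota:\{0,1\}^m\to\{0,1\}^n$ is an injection and that $b$ is a labeling of the points outside its image. For $f\in C$, let $f^*$ be the function which satisfies $f^*(\iota(y))=f(y)$ and agrees with $b$ elsewhere. Let $G$ be a set of examples labeled by $b$. We call $(\iota,b,G)$ an *embedding* of $C$ in $H^k_n$, of *cost* $|G|$, if the members of $H^k_n$ consistent with $G$ are exactly the functions $f^*$ with $f\in C$.

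For any embedding and any $f\in C$,
$$\sigma(f;C)\ \le\ \sigma(f^*;H^k_n)\ \le\ \sigma(f;C)+|G|.\tag{1}$$
The first inequality holds because $f^*$ and $g^*$ differ only at points $\iota(y)$ with $f(y)\ne g(y)$. For the second, take $G$ together with the image of a teaching sequence for $f$.

### 2.2 Local tests

We begin with constraints which involve at most three weights of each halfspace. Let $d^1,\dots,d^k\in\mathbb R^p$ be vectors with positive entries. A *test* $\alpha$ consists of a set $I_\alpha\subseteq[p]$ with $|I_\alpha|\le3$, a *table* $\varphi_\alpha:\{0,1\}^{I_\alpha}\to\{0,1\}$, and a *type* in $[k]\cup\{*\}$. The tuple $(d^1,\dots,d^k)$ *passes* a test of type $j\in[k]$ if there is a threshold $\theta^j_\alpha$ such that $\varphi_\alpha$ is the halfspace
$$y\mapsto\mathbf 1\Big[\sum_{i\in I_\alpha}d^j_iy_i\ge\theta^j_\alpha\Big].$$
It passes a test of type $*$ if there are thresholds $\theta^1_\alpha,\dots,\theta^k_\alpha$ such that $\varphi_\alpha$ is the intersection of the $k$ corresponding halfspaces.

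A *test system* $T$ is a list of tests with nonempty index sets, together with a nonempty set $I_0\subseteq[p]$ of any size. Its class $H(T)$ consists of the functions
$$\mathbf 1\Big[\sum_{i\in I_0}d^1_iy_i\ge\theta\Big]$$
on $\{0,1\}^{I_0}$, where $\theta$ is any real number and $(d^1,\dots,d^k)$ passes every test.

The proof of the next lemma uses examples to force which halfspace rejects which points. Gadgets with this purpose go back to Blum and Rivest [4]. Ours uses the classical summability argument of threshold logic [9].

**Lemma 1** *Let $T$ be a test system with $p$ indices and $N$ tests. Then $H(T)$ embeds in $H^k_n$ at cost at most $n^3-n$, where $p\le n=O(p+N)$. The number $n$ and the maps $\iota,\iota^{-1}$ are computable in polynomial time. Given a rational passing tuple and a rational $\theta$ which define $f$, one can compute in polynomial time $k$ halfspaces with positive integer weights whose intersection is $f^*$.*

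**Proof:** For each $j\in[k]$, add a test of type $j$ with empty index set and table $0$. For each $j\in[k]$ and $i\in[p]$, also add a test of type $j$ with index set $\{i\}$ and table $y_i$. Every positive tuple passes these tests. Let $A$ consist of all the tests and one more element, denoted $0$, which has index set $I_0$, type $1$ and no table.

*The coordinates.* There are data bits $z_{i0},z_{i1}$ for $i\in[p]$, and selector bits $e_\alpha$ for $\alpha\in A$ and $t_1,\dots,t_k$. Thus $n=2p+|A|+k$. We write a point as $(z,s)$, where $s$ is the set of selectors equal to 1. The points with a given $s$ form the *fiber* of $s$.

For $j\in[k]$ define
$$r_j(e_\alpha)=\begin{cases}4&\text{if $\alpha$ has type $j$,}\\ 11&\text{if $\alpha$ has type $*$,}\\ 5&\text{otherwise,}\end{cases}\qquad\quad r_j(t_l)=\begin{cases}7&\text{if } l=j,\\ 8&\text{otherwise,}\end{cases}$$
and let $r_j(s)$ be the sum over the members of $s$. Put $s_\alpha=\{e_\alpha,t_j\}$ if $\alpha$ has type $j$, and $s_\alpha=\{e_\alpha\}$ if it has type $*$. Then $r_j(s_\alpha)=11$ when $\alpha$ has type $j$ or $*$, and $r_j(s_\alpha)=13$ otherwise.

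Every other set $s$ is either *low*, meaning that $r_j(s)<11$ for all $j$, or *high*, meaning that $r_j(s)>11$ for all $j$. Indeed, the low sets are the empty set, the remaining singletons, and the pairs $\{e_\alpha,e_\beta\}$ in which neither type is $*$. All remaining pairs are high, including $\{e_\alpha,t_l\}$ when $l$ is not the type of $\alpha$. So are all sets of size at least three.

*The labeling.* For $I\subseteq[p]$ let
$$L_I(z)=\sum_{i=1}^p3^i\big(z_{i0}+z_{i1}-\mathbf 1[i\in I]\big).$$
The sign of this sum is the sign of its last nonzero term. Its zeros are therefore the points $z_I(y)$, $y\in\{0,1\}^I$, in which $(z_{i0},z_{i1})$ equals $(1-y_i,y_i)$ for $i\in I$ and $(0,0)$ for $i\notin I$.

Set $\iota(y)=(z_{I_0}(y),s_0)$. Let $b$ be 0 on low fibers and 1 on high fibers. On the fiber of $s_\alpha$, let $b(z,s_\alpha)=\mathbf 1[L_{I_\alpha}(z)>0]$ whenever $L_{I_\alpha}(z)\ne0$. For $\alpha\ne0$ let $b(z_{I_\alpha}(y),s_\alpha)=\varphi_\alpha(y)$.

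*Each $f^*$ belongs to $H^k_n$.* Let $f$ be defined by a passing tuple and a threshold $\theta$. Choose thresholds $\theta^j_\alpha$ which witness the tests, put $\theta^1_0=\theta$, and set the remaining $\theta^j_\alpha$ to zero. Define the linear forms
$$B=\sum_i3^i(z_{i0}+z_{i1})-\sum_{\alpha\in A}e_\alpha\sum_{i\in I_\alpha}3^i,\qquad R_j=\sum_id^j_iz_{i1}-\sum_{\alpha\in A}\theta^j_\alpha e_\alpha .$$
Let $M$ be an integer larger than the sum of the absolute values of all their coefficients, and put
$$F_j=M^2(r_j(s)-11)+MB+R_j.$$
The sign of $F_j$ is that of the first nonzero number among $r_j(s)-11$, $B$ and $R_j$. On the fiber of $s_\alpha$ we have $B=L_{I_\alpha}(z)$, and at $(z_{I_\alpha}(y),s_\alpha)$ we have $R_j=\sum_{i\in I_\alpha}d^j_iy_i-\theta^j_\alpha$. Hence $f^*$ is the intersection of the halfspaces $\mathbf 1[F_j\ge0]$.

Every coordinate has a positive coefficient in each $F_j$. For rational data the thresholds of the constant-size tests, and hence the $F_j$, can be found in polynomial time. Clearing denominators gives integer weights.

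*The examples.* Order the pairs $z_{i0}z_{i1}$ by $00\prec10\prec01\prec11$, and order the vectors $z$ pair by pair. For $I\subseteq[p]$ let $Z_I$ consist of the following points, of which there are at most $2p$.

- For $i\in[p]$, the point $z^{i,+}$. Its pairs of index $l>i$ are $10$ if $l\in I$ and $00$ otherwise. Pair $i$ is $11$ if $i\in I$ and $10$ otherwise. The pairs of index below $i$ are $00$.
- For $i\in I$, the point $z^{i,-}$. Its pairs of index $l>i$ are $01$ if $l\in I$ and $00$ otherwise. Pair $i$ is $00$. The pairs of index below $i$ are $11$.

We have $L_I(z^{i,+})>0>L_I(z^{i,-})$. If the last nonzero term of $L_I(z)$ has index $i$, then
$$L_I(z)>0\ \Rightarrow\ z\succeq z^{i,+},\qquad L_I(z)<0\ \Rightarrow\ z\preceq z^{i,-}.\tag{2}$$

Let $G$ consist of the following points, labeled by $b$. None lies in the image of $\iota$.

(a) For each $\alpha\in A$, the points $(z,s_\alpha)$ with $z\in Z_{I_\alpha}\cup\{0\}$. For $\alpha\neq0$, also all the points $(z_{I_\alpha}(y),s_\alpha)$.

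(b) For each point $(z,s_\alpha)$ in (a) with $\alpha$ of type $j\in[k]$, the positive examples $(z,\{e_\alpha,t_l\})$ for $l\ne j$.

(c) For each low $s$, the negative example $(1\cdots1,s)$. For each high $s$ with $|s|\le3$, the positive example $(0,s)$.

Parts (a) and (b) contain at most $k|A|(2p+9)\le((n+9)/3)^3$ points. Part (c) contains at most $\sum_{i\le3}\binom ni$ points. Since $n\ge6$, the total is at most $n^3-n$.

*Each consistent concept is some $f^*$.* Suppose that $g$ is consistent with $G$ and is the intersection of the halfspaces $\mathbf 1[E_j\ge0]$, where $E_1,\dots,E_k$ are affine. Let $N_j$ be the set of negative examples in (a) whose $\alpha$ has type $j$. It contains $(0,s_\alpha)$ for every $\alpha$ of type $j$.

If $(z,s_\alpha)\in N_j$ and $(z',s_\beta)\in N_l$ with $j\neq l$, then as vectors
$$(z,s_\alpha)+(z',s_\beta)=(z,\{e_\alpha,t_l\})+(z',\{e_\beta,t_j\}).$$
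Both points on the right are positive examples, so no single halfspace rejects both points on the left. Choose one point from each of $N_1,\dots,N_k$. These $k$ points must be rejected by $k$ different halfspaces, and we renumber so that $E_j$ rejects the point chosen from $N_j$. It follows that on all of $N_j$,
$$E_l\ge0\ \text{ for }l\ne j,\qquad\text{and hence}\qquad E_j<0.\tag{3}$$

Let $u^j_{i0},u^j_{i1}$ be the coefficients of $z_{i0},z_{i1}$ in $E_j$. In the fiber of the empty test of type $j$, the point $z=0$ lies in $N_j$, and the point with only $z_{i0}=1$ is a positive example. Thus $u^j_{i0}>0$. In the same way the test of type $j$ with table $y_i$ gives $u^j_{i1}>u^j_{i0}$. Each $E_j$, and therefore $g$, is consequently nondecreasing for $\preceq$ on every fiber. By (c) and (2), $g$ agrees with $b$ on low fibers, on high fibers with $|s|\le3$, and at all points $(z,s_\alpha)$ with $L_{I_\alpha}(z)\ne0$. The points which carry the tables are themselves in $G$.

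To handle $|s|>3$, we show that every selector $v\ne t_j$ has a positive coefficient in $E_j$. There are at least two tests of type $j$, so one of them, say $\alpha$, has $v\notin s_\alpha$. Then $E_j(0,s_\alpha)<0\le E_j(0,s_\alpha\cup\{v\})$ by (3) and (c), as required. Now let $|s|>3$, and choose a three-element set $s'\subset s$ which contains $t_j$ if $s$ does. Then $E_j(z,s)\ge E_j(0,s')\ge0$. This holds for each $j$, so $g=b$ everywhere outside the image of $\iota$.

Finally, put $d^j_i=u^j_{i1}-u^j_{i0}>0$. As a function of $y$, the value $E_j(z_{I_\alpha}(y),s_\alpha)$ is $\sum_{i\in I_\alpha}d^j_iy_i$ plus a constant. Hence the tuple $(d^1,\dots,d^k)$ passes all tests of type $*$. If $\alpha$ has type $j$, then (3) applied at $(0,s_\alpha)$ and monotonicity show that every $E_l$ with $l\ne j$ is nonnegative on the whole fiber of $s_\alpha$. So $g=\mathbf 1[E_j\ge0]$ on that fiber. Thus the tuple passes the remaining tests, and the case $\alpha=0$ gives $g\circ\iota\in H(T)$. ■

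### 2.3 Systems of inequalities

A *weight system* $\Phi$ has variables $d_0,d_1,\dots,d_m$ with $m\ge1$, possibly some auxiliary variables, and a list of constraints. A constraint is either a strict linear inequality with integer coefficients or a disjunction of two such inequalities. Constant terms are allowed. We also use rational coefficients, with the understanding that denominators are cleared.

A *solution* $d$ gives every variable a positive real value and satisfies every constraint. It defines the halfspace
$$h_d(y)=\mathbf 1\Big[\sum_{i=1}^md_iy_i\ge d_0\Big],$$
and $H(\Phi)$ is the class of all such halfspaces. The size $|\Phi|$ is the number of variables and constraints plus the total bit length of the nonzero coefficients.

**Theorem 2** *Fix $k\ge1$. Let $\Phi$ be a solvable weight system, without disjunctions if $k=1$. Then $H(\Phi)$ embeds in $H^k_n$ at cost at most $n^3$, where $m\le n=O(|\Phi|)$. The number $n$ and the maps $\iota,\iota^{-1}$ are computable in polynomial time. Given a rational solution $d$, one can compute in polynomial time $k$ halfspaces with positive integer weights whose intersection is $h_d^*$.*

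**Proof:** Multiply all constant terms by a new variable $\nu$. This makes the system homogeneous and does not change $H(\Phi)$. Write each inequality as $\lambda>0$ with $\lambda$ a linear form. We convert the system into tests in four steps.

*Step 1: the threshold.* Introduce variables $d_-$ and $d_+$. In each form $\lambda$, replace $d_0$ by $d_-$ if its coefficient is positive and by $d_+$ if it is negative. Let $I_0=[m]\cup\{-,+\}$. Let $C$ be the class of halfspaces on $\{0,1\}^{I_0}$ whose weights come from a solution of the new system and whose threshold $\theta$ is arbitrary.

Identify points with subsets of $I_0$, and consider $m+2$ examples: $\{-\}$ is negative, while $\{+\}$ and the sets $\{-,i\}$ for $i\in[m]$ are positive. A member of $C$ consistent with them has $d_-<\theta\le d_+$. Setting $d_0=\theta$ then solves the old system, so the restriction to $y_-=y_+=0$ belongs to $H(\Phi)$. Outside this subcube, all points except $\{-\}$ are positive. Conversely, every member of $H(\Phi)$ arises in this way: since the inequalities are strict, we may take $\theta=d_0$ and $d_\pm=d_0\pm\eta$ for small $\eta>0$.

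It therefore suffices to find a test system $T$ with $O(|\Phi|)$ indices and tests such that $H(T)=C$. We then apply Lemma 1, add the images of these $m+2\le n$ examples, and restrict $\iota$ to the subcube. The indices of $T$ will be the variables of the system, including those introduced below, and $d^1$ will hold their values.

*Step 2: simplifying the disjunctions.* For each disjunction "$\lambda>0$ or $\lambda'>0$", introduce four fresh variables $v_1,\dots,v_4$. Replace the disjunction by the two inequalities $\lambda>v_1-v_2$ and $\lambda'>v_3-v_4$, together with the clause
$$v_1>v_2\quad\text{or}\quad v_3>v_4.\tag{4}$$
The new constraints imply the old one. Any old solution extends to them by taking the two differences slightly below $\lambda$ and $\lambda'$.

*Step 3: the inequalities.* For positive weights, tests of type 1 express the following conditions on distinct variables.

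- The table $y_v$ on $\{v,x\}$ is passed exactly when $v>x$. We call this test a *comparison*.
- The table $y_v$ on $\{v,x,x'\}$ is passed exactly when $v>x+x'$.
- The majority table on $\{v,x,x'\}$ is passed exactly when each of the three values is less than the sum of the other two.

Write an inequality as $P>Q$, where $P$ and $Q$ have nonnegative integer coefficients. By adding $\nu$ to both sides we may assume that neither is zero. Compute $P$ and $Q$ by separate nonempty straight-line programs, in which each step creates a fresh variable $v$ by copying an earlier variable $x$ or by adding two distinct earlier variables $x,x'$. Repeated doubling makes the number of steps linear in the bit length of the inequality.

In the program for $Q$, impose $v>x$ at each copy and $v>x+x'$ at each addition. In the program for $P$, impose $v<x$ at each copy and the majority test at each addition; the latter implies $v<x+x'$. Finally, require the output variable for $P$ to exceed the output variable for $Q$. By induction the former is less than $P$ and the latter is greater than $Q$. So these tests imply $P>Q$.

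Conversely, suppose that $P>Q$. Give the variable created at step $\tau$ its exact value multiplied by $1+\tau\eta$ in the program for $Q$, and by $1-\tau\eta$ in the program for $P$. The required inequalities between $v$ and $x$ at a copy, and between $v$ and $x+x'$ at an addition, hold for all $\eta>0$. Positivity, the other two inequalities of each majority test, and the final comparison hold strictly at $\eta=0$. Hence all tests are passed for small $\eta>0$.

*Step 4: the clauses.* This step occurs only if $k\ge2$. A comparison of $v$ with $x$ of type $*$ is passed exactly when $d^j_v>d^j_x$ for some $j$. For necessity, some halfspace must reject $\{x\}$, and it accepts $\{v\}$. For sufficiency, give halfspace $j$ the threshold $d^j_v$ and give the others threshold zero.

For each clause (4), impose the following comparisons:

- of type $*$: $v_1>v_2$ and $v_3>v_4$;
- of type $2$: $v_2>v_3$ and $v_4>v_1$;
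- of each type $j\ge3$: $v_2>v_1$ and $v_4>v_3$.

The vector $d^2$ cannot witness both comparisons of type $*$, since that would give $v_1>v_2>v_3>v_4>v_1$. The vectors $d^j$ with $j\ge3$ witness neither. Thus $d^1$ satisfies (4).

Conversely, suppose that $d^1$ satisfies (4). If it has $v_1>v_2$, choose $d^2$ with $v_2>v_3>v_4>v_1$. Otherwise choose $d^2$ with $v_4>v_1>v_2>v_3$. For $j\ge3$ give the four variables the values $1,2,1,2$. Different clauses have disjoint variables, so these choices are compatible. Set all remaining entries of $d^2,\dots,d^k$ to 1.

We have shown that $H(T)=C$, and $T$ has $O(|\Phi|)$ indices and tests. Each small parameter above need only satisfy polynomially many explicit linear inequalities in that parameter. Hence a rational solution of $\Phi$ extends to a rational passing tuple in polynomial time. ■

## 3 Intersections of Halfspaces

### 3.1 Encoding circuits

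Disjunctions allow a weight system to make Boolean choices. As a result it can describe any family of halfspaces whose positive weights are generated by a circuit.

**Lemma 3** *Let $\Gamma$ be a Boolean circuit which maps each input $v$ to positive integers $w_0(v),\dots,w_m(v)$ in binary, and let $f_v(y)=\mathbf 1[\sum_{i=1}^m w_i(v)y_i\ge w_0(v)]$. In polynomial time one can construct a weight system $\Phi$ such that $H(\Phi)$ is the set of all the $f_v$. Given $v$, one can also compute in polynomial time a rational solution which defines $f_v$.*

**Proof:** We may assume that $\Gamma$ consists of NAND gates and that each $w_i$ has $\beta$ bits. Put $\eta=1/(8(m+1)2^\beta)$. For each input or gate $\gamma$, introduce a variable $x_\gamma$ and abbreviate $b_\gamma=x_\gamma-1$. Require
$$-\eta<b_\gamma<1+\eta,\qquad\quad b_\gamma<\eta\ \text{ or }\ b_\gamma>1-\eta.$$
Thus each $b_\gamma$ is within $\eta$ of a bit. For a gate $\gamma$ with inputs $\gamma',\gamma''$, require
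$$3/2<b_{\gamma'}+b_{\gamma''}+2b_\gamma<7/2.$$
Rounding to bits changes the middle expression by less than $4\eta<1/2$, so its rounded value is 2 or 3. For bits this says exactly that $\gamma$ is the NAND of its inputs. The rounded values therefore form the computation of $\Gamma$ on some input $v$.

Let $W_i=\sum_{l<\beta}2^lb_{\gamma(i,l)}$, where $\gamma(i,l)$ carries bit $l$ of $w_i$. Require
$$|d_i-W_i|<\eta\quad(i\in[m]),\qquad |d_0-W_0+1/2|<\eta.$$
Then for every $y$, the number $\sum_id_iy_i-d_0$ is within $(m+1)2^\beta\eta=1/8$ of the half-integer $\sum_iw_i(v)y_i-w_0(v)+1/2$. So $h_d=f_v$. Conversely, the exact computation on any $v$ gives a solution with $d_i=w_i(v)$ for $i\in[m]$ and $d_0=w_0(v)-1/2$. ■

We also use the standard encoding of a computation by a single knapsack equation, in the manner of Karp [6].

**Lemma 4** *Let $D$ be a NAND circuit in which every input feeds a gate. In polynomial time one can construct an affine function $\ell(y)=\sum_{i=1}^ma_iy_i-a_0$, with all $a_i$ positive integers, whose zeros in $\{0,1\}^m$ consist of one point $q(x)$ for each input $x$ of $D$. The coordinates of $q(x)$ are the bits of $x$, the gate values on $x$, and one extra bit per gate.*

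**Proof:** For a gate $\gamma$ with inputs $\gamma',\gamma''$ and extra bit $y'_\gamma$, consider the equation
$$y_{\gamma'}+y_{\gamma''}+2y_\gamma+y'_\gamma-3=0.$$
For each setting of the inputs it has a unique Boolean solution $(y_\gamma,y'_\gamma)$, in which $y_\gamma$ is the NAND of the inputs. Multiply the left side of the $l$th equation by $4^l$, and let $\ell$ be the sum. Each left side has absolute value at most 3, so $\ell$ vanishes only when all of them do. ■

### 3.2 The main theorem

We reduce from the following problem, which is NEXP-complete by the work of Papadimitriou and Yannakakis [11].

**SUCCINCT 3-COLORABILITY**

**Instance:** A Boolean circuit which computes the adjacency relation of a graph on $\{0,1\}^r$.

**Question:** Is the graph 3-colorable?

**Theorem 5** *For every fixed $k\ge2$, $\mathrm{SN}_k$ is NEXP-complete. Hardness holds even when all weights of the given halfspaces are positive.*

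**Proof:** Every halfspace over $\{0,1\}^n$ has a representation with integer weights and threshold of magnitude $2^{O(n\log n)}$ [9]. We can therefore guess a set of at most $K$ examples and check it against every member of $H^k_n$ in exponential time. So $\mathrm{SN}_k$ is in NEXP.

For hardness, take a succinct graph on $\{0,1\}^r$. Replace each vertex by a triangle whose vertices stand for the three colors, and for each original edge join the vertices of equal color in the two triangles. An independent set in the new graph has at most $2^r$ vertices, and this size is attained exactly when the original graph is 3-colorable.

Let $J$ consist of $2^s$ disjoint copies of the new graph, where $s$ is chosen below. Add isolated vertices so that $J$ has vertex set $\{0,1\}^R$, with $R=r+s+2$ and an easily constructed adjacency circuit. Its vertex cover number $\tau(J)$ satisfies
$$\tau(J)=2^{r+s+1}\ \text{ in the 3-colorable case},\qquad\tau(J)\ge2^{r+s+1}+2^s\ \text{ otherwise}.\tag{5}$$

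We now construct a halfspace whose teaching sequences, within a suitable family, correspond to the vertex covers of $J$. Apply Lemma 4 to the circuit which computes the NAND of every pair of $R$ input bits. This gives $\ell$ and points $q(x)$ for $x\in\{0,1\}^R$. For $u,v\in\{0,1\}^R$ there is an affine function $P_{uv}$ with integer coefficients such that
$$P_{uv}(q(x))=\operatorname{dist}(x,u)\operatorname{dist}(x,v)-1.$$
To obtain it, expand the product, replace $x_i^2$ by $x_i$, and replace each $x_ix_j$ with $i\ne j$ by one minus the corresponding NAND coordinate. (This reflects the known fact that any two vertices of the Boolean quadric polytope are adjacent [10].) The absolute values of the coefficients of $P_{uv}$, including its constant term, sum to at most $8R^2+1$. Put $M=8R^2+2$ and
$$h=\mathbf 1[\ell\ge0],\qquad h_{uv}=\mathbf 1[M\ell+P_{uv}\ge0].$$
These halfspaces have positive integer weights and thresholds. They agree wherever $\ell\ne0$. Among the zeros of $\ell$, the function $P_{uv}$ is negative exactly at $q(u)$ and $q(v)$. Hence $h_{uv}$ differs from $h$ exactly at $q(u)$ and $q(v)$.

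Let $\Gamma$ be a circuit which on input $(u,v)$ outputs the weights and threshold of $h_{uv}$ if $uv$ is an edge of $J$, and those of $h$ otherwise. Lemma 3 gives a weight system with
$$H(\Phi)=\{h\}\cup\{h_{uv}:uv\text{ is an edge of }J\}.$$
A sequence of examples labeled by $h$ teaches $h$ in this class exactly when it contains $q(u)$ or $q(v)$ for every edge $uv$. Thus $\sigma(h;H(\Phi))=\tau(J)$. By Theorem 2 and (1), we obtain in polynomial time an intersection $h^*$ of $k$ halfspaces with positive weights such that
$$\tau(J)\le\sigma(h^*;H^k_n)\le\tau(J)+n^3.$$

The number $n$ is bounded by a polynomial in $s$ and the input length. Trying $s=1,2,\dots$ therefore finds in polynomial time a value with $2^s>n^3$. For this value, (5) shows that the original graph is 3-colorable if and only if $\sigma(h^*;H^k_n)\le2^{r+s+1}+n^3$. ■

The nondeterministic and deterministic time hierarchy theorems now give

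**Corollary 6** *For every fixed $k\ge2$, $\mathrm{SN}_k$ is not in NP. Moreover, for some $\epsilon>0$ it has no deterministic algorithm which runs in time $O(2^{L^\epsilon})$ on inputs of length $L$.*

### 3.3 Discussion

Servedio [12] points out that a teacher may need exponential time simply to transmit a teaching sequence for an intersection of halfspaces. NP-hardness leaves open the possibility that finding an optimal sequence takes no more than exponential time either. Theorem 5 excludes this unless EXP = NEXP, even if the teacher is allowed time $2^{\mathrm{poly}(L)}$.

## 4 A Single Halfspace

### 4.1 The exact problem

A point is *essential* for a halfspace if changing the label of that point alone gives another halfspace. Anthony, Brightwell and Shawe-Taylor [2] proved that the essential points of $f\in H^1_n$ form a teaching sequence for it. Hence $\sigma(f;H^1_n)$ is their number, and $\mathrm{SN}_1$ is a counting problem.

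A language is in Wagner's class $\mathbf C\cdot\mathrm{NP}$ [15] if membership means that the number of strings of a prescribed polynomial length which satisfy an NP predicate is at least a polynomial-time computable threshold. Torán [14] proved that $\mathbf C\cdot\mathrm{NP}=\mathrm{PP}^{\mathrm{NP}}$. Writing the NP verifier as a circuit shows that the following problem is complete for this class.

**WITNESSED INPUTS**

**Instance:** A circuit $V(x,z)$ with $x\in\{0,1\}^r$ and $z\in\{0,1\}^s$, and an integer $0\le K'\le2^r$.

**Question:** Do at least $K'$ strings $x$ have a *witness*, that is, a string $z$ with $V(x,z)=1$?

**Theorem 7** *$\mathrm{SN}_1$ is $\mathrm{PP}^{\mathrm{NP}}$-complete.*

**Proof:** Change the label of one point, and consider the inequalities $w\cdot y\ge\theta$ for positive $y$ and $w\cdot y\le\theta-1$ for negative $y$. The point is inessential exactly when this system in $(w,\theta)$ is infeasible. By Helly's theorem, this happens exactly when some subsystem of at most $n+2$ inequalities is infeasible. Such a subsystem can be guessed and then checked by linear programming, so being inessential is an NP predicate. Since $\sigma(f;H^1_n)\le K$ means that at least $2^n-K$ points are inessential, $\mathrm{SN}_1$ is in $\mathbf C\cdot\mathrm{NP}$.

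For hardness, take an instance of WITNESSED INPUTS, and let $Y$ be the number of strings $x$ which have a witness. Apply Lemma 4 to a circuit with inputs $(x,z,t)$, where $t$ is one bit, which has a gate computing
$$c=\neg t\wedge\neg V(x,z).$$
We add dummy gates if needed so that every input is used. Put $M=6m(m+1)$ and abbreviate $g_i=d_i-Ma_i$ for $0\le i\le m$. Let $\Phi$ consist of the constraints

- $|g_i|<6m$ for $i=0$ and for the coordinates of $x$ and $c$;
- $1<g_i<6m$ for the coordinate of $t$;
- $|g_i|<1/m$ for all other coordinates.

For a solution $d$ we have $h_d=\mathbf 1[M\ell+g\ge0]$, where $g(y)=\sum_{i\ge1} g_iy_i-g_0$ satisfies $|g(y)|<M$. So every member of $H(\Phi)$ agrees with $h=\mathbf 1[\ell\ge0]$ except possibly at the points $q(x,z,t)$. The choice $g=2t$ shows that $h\in H(\Phi)$.

Let $S$ consist of all points $q(x,z,0)$, together with the points $q(x,z,1)$ for which $x$ has no witness. We claim that $S$, labeled positively, is an optimal teaching sequence for $h$ in $H(\Phi)$.

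Suppose that $x$ has a witness $z^\circ$. The points $q(x,z,1)$ and $q(x,z^\circ,0)$ agree in the coordinates of $x$, and both have $c=0$. For every solution, therefore,
$$g(q(x,z,1))-g(q(x,z^\circ,0))>1-m\cdot\frac1m=0.$$
So a member of $H(\Phi)$ which is positive on $S$ is positive at every zero of $\ell$, and equals $h$.

Conversely, for $q(x^\circ,z^\circ,t^\circ)\in S$ take
$$g=3\operatorname{dist}(x,x^\circ)+2t+t^\circ(3c-2)+\frac{\operatorname{dist}(z,z^\circ)-1/2}{2m}.$$
Its coefficients satisfy $\Phi$. At a point $q(x,z,t)$, the first three terms sum to 0 if $(x,t)=(x^\circ,t^\circ)$ and to at least 1 otherwise. When $t^\circ=1$ this uses the fact that $x^\circ$ has no witness, so that $c=1$ at every point $q(x^\circ,z,0)$. The corresponding concept thus differs from $h$ only at $q(x^\circ,z^\circ,t^\circ)$, and every teaching sequence must contain this point.

This proves the claim, and hence
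$$\sigma(h;H(\Phi))=|S|=2^s(2^{r+1}-Y).$$
The system $\Phi$ has no disjunctions, so Theorem 2 applies with $k=1$. Padding $z$ with unused bits does not change $Y$, and as in Theorem 5 it lets us arrange that $2^s>n^3$. By (1), $Y\ge K'$ holds if and only if $\sigma(h^*;H^1_n)\le2^s(2^{r+1}-K')+n^3$. ■

### 4.2 Approximation and construction

The remaining reductions start from the following NP-complete problem [6].

**SUBSET SUM**

**Instance:** Positive integers $a_0,a_1,\dots,a_r$.

**Question:** Is there an $x\in\{0,1\}^r$ with $a\cdot x=a_0$, where $a=(a_1,\dots,a_r)$?

Specification numbers in $H^k_n$ lie between 1 and $2^n$, so the gap in the next theorem is the largest possible up to the constant in the exponent. Its lower bound uses concepts which differ from the target on disjoint sets, as in [5, 12].

**Theorem 8** *For every fixed $k\ge1$ there is a $\delta>0$ such that, given $k$ halfspaces with intersection $f$, it is NP-hard to distinguish $\sigma(f;H^k_n)\ge2^{\delta n}$ from $\sigma(f;H^k_n)\le n^3$.*

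**Proof:** Take a SUBSET SUM instance of length $L$, which we may assume is large. Put $s=L^2$ and $A=a_0+\dots+a_r$. We use points $(x,z,z')\in\{0,1\}^{r+2s}$, with weights $d_i,u_i,u'_i$ on $x_i,z_i,z'_i$, threshold $d_0$, and auxiliary variables $e_1,\dots,e_s$. Let $\Phi$ consist of the constraints
$$|d_i-a_i|<\frac1{4r}\quad(i\in[r]),\qquad|u'_i-u_i|<e_i\quad(i\in[s]),\qquad\sum_ie_i<\frac14,$$
$$\Big|d_0-a_0-\sum_iu_i\Big|<\frac14,\qquad u_1>A+1,\qquad u_{i+1}>2u_i\quad(i<s).$$
There are no disjunctions, and $|\Phi|=O(s)$.

For any solution, the weighted sum at $(x,z,z')$ minus the threshold differs by less than $3/4$ from
$$\sum_iu_i(z_i+z'_i-1)+(a\cdot x-a_0).$$
Since $u_i-\sum_{l<i}u_l\ge u_1>A+1$, the label is determined by the last nonzero value of $z_i+z'_i-1$, if there is one. If there is none and $a\cdot x\ne a_0$, it is determined by the sign of $a\cdot x-a_0$. Thus the members of $H(\Phi)$ can differ only at *tie points*, where $a\cdot x=a_0$ and $z_i+z'_i=1$ for all $i$.

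Let $h$ be given by the solution $d_i=a_i$ for $i\in[r]$, $u_i=u'_i=3^i(A+1)$, $e_i=1/(8s)$ and $d_0=a_0+\sum_iu_i$. For a negative instance there are no tie points, so $H(\Phi)=\{h\}$ and $\sigma(h;H(\Phi))=0$.

For a positive instance and any $z^\circ\in\{0,1\}^s$, add $(\operatorname{dist}(z',z^\circ)-1/2)/(16s)$ to the affine function which defines $h$. This gives another solution of $\Phi$. Its halfspace differs from $h$ exactly at the tie points with $z'=z^\circ$. These $2^s$ sets of tie points are nonempty and disjoint, so $\sigma(h;H(\Phi))\ge2^s$. The result follows from Theorem 2 and (1), since $n=\Theta(s)$. ■

Finally, let $C_n$ be the class of halfspaces $f$ with $\sigma(f;H^1_n)\le n^3+2$. By definition, $TD(C_n)\le n^3+2$.

**Theorem 9** *Unless P = NP, no polynomial-time algorithm, given integer weights and a threshold for $f\in C_n$, outputs a teaching sequence for $f$ in $C_n$. In particular, unless P = NP, the essential points of a halfspace cannot be listed in time polynomial in the input and output lengths.*

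**Proof:** Given a SUBSET SUM instance, put $w_i=2^ra_i+2^{i-1}$ for $i\in[r]$. The numbers $w\cdot x$ are distinct integers, and $\lfloor w\cdot x/2^r\rfloor=a\cdot x$. Let $\Phi$ consist of the constraints $|d_i-w_i|<1/(4r)$ for $i\in[r]$, with no constraint on $d_0$.

Every solution orders the points of $\{0,1\}^r$ as $w$ does. Each member of $H(\Phi)$ is therefore a final segment of this order, and is taught by its first positive point, if any, and its last negative point. By Theorem 2 with $k=1$, we have $f^*\in C_n$ for every $f\in H(\Phi)$.

Let $h=\mathbf 1[w\cdot x\ge2^ra_0]$. If the instance is positive, then the first positive point $x^\circ$ of $h$ satisfies $a\cdot x^\circ=a_0$. Raising the threshold to $w\cdot x^\circ+1/2$ gives a concept $f\in H(\Phi)$ which differs from $h$ only at $x^\circ$. Every teaching sequence for $h^*$ in $C_n$ must exclude $f^*$, and so must contain $\iota(x^\circ)$. We can thus decide the instance by searching the algorithm's output for a point $\iota(x)$ with $a\cdot x=a_0$.

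For the last assertion, the essential points of $h^*$ form a teaching sequence of length at most $n^3+2$, which an output-polynomial algorithm would produce in polynomial time. ■

### 4.3 Discussion

Theorems 7 and 8 each answer the question of [2, 12] about single halfspaces. Theorem 9 answers the question of [1] about output-polynomial algorithms, assuming P ≠ NP. It also gives a class of polynomial teaching dimension whose teaching sequences are hard to construct. Since $C_n$ is defined through the specification number itself, we regard this as only a partial answer to Servedio's request for a natural class.

Our reductions use exponentially large weights, and we do not know the complexity of these problems when the weights are written in unary. It would also be interesting to know how well the specification number of an intersection of two halfspaces can be approximated in deterministic exponential time.
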